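# The Sample Complexity of Learning with Class-Conditional Multi-Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under class-conditional multi-label noise (CCMN), each of the $q$ labels of an example is flipped with a known probability that depends on its true value. Xie and Huang introduced this framework and bounded the error of unbiased risk minimization. We determine how many examples the best learner needs when the clean labels come from a hypothesis class of DS dimension $d$. Without noise, error $\varepsilon$ requires $\Theta(d/\varepsilon)$ examples. At any fixed nonzero noise level, the worst-case sample complexity is

$$\Theta\Big(\frac d\varepsilon\Big(\log^2q+\log\frac1\varepsilon\Big)\Big).$$

The lower bound uses independent flips, while the upper bound allows arbitrary, unknown dependence among the flips of an example. We also construct a class on which the unbiased estimators for hamming loss and ranking loss need $\Omega(q)$ examples, exponentially more than the optimal learner.

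## 1 Introduction

Training labels are often wrong, and a basic question is how many additional examples compensate for this. For binary labels flipped at fixed rates, the answer is classical: a constant factor and at most a factor $\log(1/\varepsilon)$ [1, 11].

The CCMN framework of Xie and Huang [16] assigns $q$ labels to each instance and allows all of them to be flipped. Two of its features have no binary counterpart. First, a hypothesis class may be easy to learn only because its labels are related, and noise can hide these relations. Second, the framework prescribes the flip rate of each label but not the joint law of the flips. There is then no likelihood to maximize, and no concentration across labels.

Majority voting recovers one label vector from $O(\log q)$ noisy copies, which suggests that noise costs a factor $\log q$. Counting the possible labelings of a sample only gives a polynomial in $q$. We show that the correct factor is $\log^2q$. The paper contains the following results.

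- **A lower bound.** With independent flips, some class of DS dimension $d$ requires $\Omega(d\log^2q/\varepsilon)$ examples. When false positives are at least as likely as false negatives, this also holds for one-error and average precision.
- **A matching learner.** Every class of DS dimension $d$ is learnable from $O(d(\log^2q+\log(1/\varepsilon))/\varepsilon)$ examples, however the flips are coupled. If the clean labels do not come from the class, the learner competes with the best hypothesis up to a constant factor.
- **Two separations in partial multi-label learning.** For classes that one clean example identifies, independent flips cost $O(\log q)$ examples, while dependent flips with the same rates can cost $\Omega(\log^2q/\log\log q)$. On such a class, the estimators of [16] can need $\Omega(q)$.

## 2 Related Works

Angluin and Laird [1] introduced random classification noise. Massart and Nédélec [11] showed that a factor $\log(1/\varepsilon)$ is necessary for some binary classes, and Theorem 2(b) below is a version of their result. Natarajan et al. [12] constructed unbiased losses for class-conditional noise. Xie and Huang [16] extended these to hamming and ranking surrogates and bounded the error through Rademacher complexity. They gave no lower bounds.

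Without noise, learnability over large label spaces is governed by the DS dimension [7, 3]. Hanneke et al. [10] proved a sharp Sauer lemma for it, and Pabbaraju [13] obtained the optimal sample complexity. We use both results. Reducing a large label space to short lists is an idea from [3]. Cohen et al. [5] combine it with covers and multiplicative weights, in a setting where the observed label is also the prediction target. Labels that spell out the identity of a hypothesis, as in Theorem 5, go back to the counterexamples to empirical risk minimization in [6].

The closest work on noise with an unknown law is by Wu, Grama and Szpankowski [15]. Their online bounds cover general noise kernels and are polynomial in the logarithm of the number of classes, which here means polynomial in $q$. They show that general kernels require at least a logarithmic dependence on the number of classes, so our bound must use the structure of CCMN. Population recovery [8, 14] concerns a different task, estimating the probabilities of a random label vector from independent flips.

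Our learner factorizes label vectors as in probabilistic classifier chains [9], and applies a multiplicative update of the type in [4] at each link. Enumerating the times at which a learner updates is a device from [2].

## 3 Formulation of the Problem

Let $\mathcal X$ be countable and let $\mathcal Y=\{-1,+1\}^q$ with $q\ge2$. Label $j$ is *relevant* if $y_j=+1$. A clean example $(x,y)$ is drawn from $\mathcal D$, and its noisy label vector $\tilde y$ satisfies

$$\Pr(\tilde y_j\ne y_j\mid x,y)=\rho^j_{y_j},\qquad \rho^j_{+1}+\rho^j_{-1}<1,\qquad j\in[q].\tag{1}$$

The learner knows the rates and receives $n$ independent copies of $(x,\tilde y)$. In the *independent case*, the $q$ flips are independent given $(x,y)$. In the *dependent case*, only (1) is assumed, so the joint law of the flips is unknown and may vary with $(x,y)$. Both terms refer here to the noise, whereas in [16] they distinguish two losses.

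Put $\kappa_j=1/(1-\rho^j_{+1}-\rho^j_{-1})$. The corrected labels and the noise level are

$$z_j=\kappa_j(\tilde y_j+\rho^j_{+1}-\rho^j_{-1}),\qquad \nu_j=\kappa_j^2\big(1-(\rho^j_{+1}-\rho^j_{-1})^2\big),\qquad \nu=\max_j\nu_j .$$

Expanding the squares gives

$$\nu_j-1=2\kappa_j^2\big(\rho^j_{+1}(1-\rho^j_{+1})+\rho^j_{-1}(1-\rho^j_{-1})\big),\tag{2}$$

so $\nu=1$ exactly when there is no noise.

The risk of $h:\mathcal X\to\mathcal Y$ is the subset risk $R(h)=\Pr(h(x)\ne y)$. It dominates every $[0,1]$-valued loss that vanishes on exact predictions, including hamming loss, normalized ranking loss, one-error and one minus average precision. We call $\mathcal D$ *realizable* by a class $\mathcal H\subset\mathcal Y^{\mathcal X}$ if some $h\in\mathcal H$ has $R(h)=0$. Learners may be randomized and may output functions outside $\mathcal H$.

## 4 Optimal Learning with CCMN

We first recall two facts about the DS dimension. We then give a lower bound in the independent case and a matching upper bound in the dependent case.

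### 4.1 Preliminaries

A *pattern* of $\mathcal H$ on $x_1,\dots,x_m$ is a vector $(h(x_1),\dots,h(x_m))$ with $h\in\mathcal H$.

**Definition 1** [7]. A nonempty set $V\subset\mathcal Y^m$ is a *pseudo-cube* if, for every $v\in V$ and $i\in[m]$, some $v'\in V$ differs from $v$ exactly in entry $i$. The *DS dimension* of $\mathcal H$ is the largest $m$ for which the patterns on some $m$ instances contain a pseudo-cube.

**Theorem 1** [10, 13]. *Let $\mathcal H$ have DS dimension at most $d$, and let $N\ge d\ge1$.*

*(a) Given at most $N$ instances, and a list of at most $K$ label vectors for each, at most $(eNK/d)^d$ patterns have all their entries in the lists.*

*(b) There is a predictor with the following property. For any finite sequence of instances labeled by some $h\in\mathcal H$, predicting each label vector from all the others produces at most $d$ errors in total.*

Part (a) follows from Theorem 2.1 of [10]. Part (b) is the leave-one-out bound for the one-inclusion predictor that results from Theorem 1 of [13].

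### 4.2 Independent Case

**Theorem 2.** *Suppose that the flips are independent, all labels have the same rates, and $\nu>1$. Let $d\ge1$.*

*(a) Let $q\ge q_0$, where $q_0$ depends only on $\min\{\nu,2\}$. There is a class of DS dimension $d$ such that, for every $n\ge1$ and every learner, some realizable distribution gives*

$$\mathbb E R(\hat h)\ \ge\ \frac12\min\Big\{1,\ \frac{(\nu-1)\,d\ln^2q}{576\,n}\Big\}.$$

*If $\rho_{-1}\ge\rho_{+1}$, the same bound holds for the one-error, and for one minus the average precision, of any learner that outputs a ranking of the labels.*

*(b) Let $q\ge2$, $\varepsilon\le1/64$ and $Q=\lfloor1/(4\varepsilon)\rfloor$. There is a class of DS dimension $d$ for which expected risk at most $\varepsilon$ on all realizable distributions requires $n>(\nu-1)\,dQ\ln Q/16$.*

The class in (a) is built from a binary tree of depth $\Theta(\log q)$ in which each node holds the sum of its children. An instance selects a level, and its labels are the one-hot encodings of the values on that level. A clean level determines all the levels above it, so one tree contributes only one to the DS dimension. Under noise, however, no value can be recovered until some level has been observed $\Omega(\log q)$ times. The two logarithms multiply.

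### 4.3 Dependent Case

We need an update whose expected progress depends only on the marginals (1). Let $p$ be a distribution on $\mathcal Y$ and let $r\ge1$ be an integer, called the *radius*. For $u\in\mathcal Y$, let $m_j(u)$ be the mean of coordinate $j$ under $p$, given that the earlier coordinates equal $u_1,\dots,u_{j-1}$. Set $m_j(u)=0$ if that event has probability zero, and let $\operatorname{sgn}0=+1$. Define the list

$$\Lambda_r(p)=\{u:\ u_j\ne\operatorname{sgn}m_j(u)\text{ for fewer than $r$ indices }j\}.$$

The set of these indices determines $u$. Hence $|\Lambda_r(p)|\le q^r$, and $\Lambda_1(p)$ is a single vector.

Put $e_j(u)=|u_j-m_j(u)|$ and $\iota_j(u)=I\big[\sum_{l<j}e_l(u)<r\big]$. The *chain multiplier* is

$$F(u)=\prod_{j=1}^q\Big(1+\frac{\iota_j(u)\,z_j\,(u_j-m_j(u))}{8\nu}\Big).\tag{3}$$

**Lemma 1.** *We have $F>0$ and $\sum_up(u)F(u)=1$. For fixed $p$ and $(x,y)$, and any noise satisfying (1),*

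$$\mathbb E\ln F(y)\ge\frac r{16\nu}\,I[y\notin\Lambda_r(p)],\qquad \mathbb E\ln F(u)\ge-\frac{9r}{16\nu}\quad\text{for all }u\in\mathcal Y .$$

The multiplier needs no normalization, so its logarithm is a sum of terms that each involve one noisy label. This is why the dependence among flips does not matter.

Fix a finite sequence of clean examples $(x_i,y_i)$, called *rows*, with noise that is independent from row to row. Let $\pi$ be a distribution over labelings $g=(g_i)$ of the rows. A *pass* of radius $r$ starts with the weights $\pi$ and visits the rows in order. At row $i$ it computes the law $p_i$ of $g_i$ under the current weights and records the list $\Lambda_r(p_i)$. If the row is *open*, the pass then multiplies the weight of each $g$ by $F(g_i)$, computed from $p_i$ and the corrected labels of that row. A row is *missed* if its list does not contain $y_i$.

**Lemma 2.** *Suppose that rows are opened by independent fair coins. For every labeling $g$, the number $M$ of missed rows satisfies*

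$$\mathbb EM\le10\,\#\{i:g_i\ne y_i\}+\frac{32\nu}r\ln\frac1{\pi(g)} .$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $b\ge0$ be an integer with $\nu\le\max\{2,\ln q\}^b$, let $\mathcal H$ have DS dimension at most $d$, and let $n\ge d\ge1$. There is a learner such that, for every $\mathcal D$ and every noise satisfying (1),*

$$\mathbb ER(\hat h)\le C^{\,b+1}\Big(\inf_{h\in\mathcal H}R(h)+\frac{\nu d\,\big(\ln^2q+\ln(en/d)\big)}n\Big).$$

By Theorem 1(a), lists of radius $2r$ leave roughly $q^{2rd}$ patterns. A pass over these patterns halves the radius and misses about $\nu d\ln q$ rows. There are $\log q$ halvings, which gives $\log^2q$.

The difficulty is that each halving needs fresh noise, and splitting the sample among the halvings would cost a third logarithm. We therefore update only on missed rows and discard them afterwards. The learner cannot tell which rows these are, so it enumerates the possibilities and selects among them in $b+3$ further passes.

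Let $n^*$ be the least $n$ for which every class of DS dimension at most $d$ has a learner with expected risk at most $\varepsilon$ on all realizable distributions.

**Corollary 1.** *Let all labels have the same rates, with $\nu>1$. In both the independent and the dependent case, for all $q\ge2$, $d\ge1$ and $\varepsilon\le1/64$,*

$$n^*=\Theta\Big(\frac{\nu d}\varepsilon\Big(\ln^2q+\ln\frac1\varepsilon\Big)\Big).$$

*The implied constants depend only on $\nu$, and they are absolute when $2\le\nu\le\ln q$.*

## 5 Partial Multi-Label Learning with Dependent Noise

Partial multi-label learning is the case $\rho^j_{+1}=0$. Corollary 1 shows that dependence among the flips does not change the worst case over classes. It can still make an individual class harder.

Call $\mathcal H$ *separated* if distinct hypotheses disagree at every instance. Such a class has DS dimension at most one, and one clean example identifies the target.

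**Theorem 4.** *(a) For a separated class, a realizable distribution and independent flips, maximum likelihood identifies the target with probability at least $1-\delta$ once $n\ge2\nu\ln(2q/\delta)$.*

*(b) Let $\rho^j_{+1}=0$, $\rho^j_{-1}=1/2$ and $q\ge256$. Put $m=\lfloor\frac12\log_2q\rfloor$ and $k=\lfloor m/\log_2m\rfloor$. There are a separated class and a known noise law satisfying (1) such that every learner using*

$$n\le km/6=\Theta(\log^2q/\log\log q)$$

*examples has expected risk at least $3/8$ on some realizable distribution.*

We next compare Theorem 3 with unbiased risk minimization. With $\zeta_j=(1+z_j)/2$, the two corrected losses of [16] can be written as

$$\tilde{\mathcal L}_h=\sum_j\big[\zeta_j\phi(f_j)+(1-\zeta_j)\phi(-f_j)\big],\qquad \tilde{\mathcal L}_r=\sum_{j\ne k}\zeta_j(1-\zeta_k)\phi(f_j-f_k).$$

We apply them to the scores $f=h(x)$. For $\tilde{\mathcal L}_h$, assume $\phi(1)<\phi(-1)$, as holds for the square and hinge losses. For $\tilde{\mathcal L}_r$, assume $\phi(t)+\phi(-t)=2\phi(0)$ and $\phi(2)<\phi(0)$, which follow from the consistency conditions in [16].

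**Theorem 5.** *Let $\rho^j_{+1}=0$ and $\rho^j_{-1}=1/2$, and let $q$ be a multiple of $23$. There are a separated class $\mathcal H$, a realizable distribution and a noise law satisfying (1) with the following property. For $1\le n\le q/184$, with probability at least $3/4$, every minimizer over $\mathcal H$ of either empirical corrected loss has hamming loss $8/23$ and normalized ranking loss $1/4$.*

On the same problem, Theorem 3 makes both losses at most $\varepsilon$ with $O((\log^2q+\log(1/\varepsilon))/\varepsilon)$ examples.

## 6 Conclusion

At a fixed noise level, CCMN multiplies the worst-case sample complexity of realizable learning by $\Theta(\log^2q+\log(1/\varepsilon))$, whether or not the flips are independent. Unbiased risk minimization can be exponentially worse in $q$.

The results have several limits. Our learner is not computationally efficient, and outside the realizable case it approximates the best risk only up to a constant factor. The lower bound of Theorem 2 does not cover the normalized hamming loss. Corollary 1 identifies the dependence on the rates for $2\le\nu\le\ln q$, but not for all $\nu$. For separated classes with dependent flips, a factor $\log\log q$ remains between Theorems 3 and 4(b).

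## A Proof for Theorem 2

Let $W_+$ and $W_-$ be the laws of a noisy label whose true value is $+1$ and $-1$, respectively. Exchanging the two signs preserves the subset risk and the DS dimension, so assume $\rho_{-1}\ge\rho_{+1}$. Then $\rho_{-1}(1-\rho_{-1})\ge\rho_{+1}(1-\rho_{+1})$, and (2) gives

$$\chi^2:=\chi^2(W_+\|W_-)=\frac1{\kappa^2\rho_{-1}(1-\rho_{-1})}\le\frac4{\nu-1}.\tag{4}$$

We use the Chernoff bound in the following form: a binomial variable with mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$.

A *sum tree* is a complete binary tree with values in $\mathbb Z_Q$, in which each internal node holds the sum of its two children. A uniform sum tree has independent uniform values at its leaves.

**Lemma 3.** *In a uniform sum tree, all nodes of a nonempty set $U$ have value zero with probability at most $Q^{-(|U|+1)/2}$.*

*Proof.* Arrange $U$ into a forest by ancestry. Call $v\in U$ *free* if its subtree contains a leaf that lies in the subtree of no proper descendant of $v$ in $U$. Childless nodes of the forest are free, and a node that is not free has at least two children in the forest. A nonempty forest has more childless nodes than nodes with at least two children. Hence at least $(|U|+1)/2$ nodes are free.

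List the free nodes from deepest to shallowest. Each value involves a leaf that occurs in no earlier value, so these values are independent and uniform. ∎

**The class for (a).** Put $L=\lfloor\frac15\log_2q\rfloor$, $Q=2^{4L}$ and $t=(\nu-1)L/6$. Choose $q_0$ so that $q\ge q_0$ implies $L\ge7$, $L\ge\frac14\ln q$ and $L2^{-t}\le1/4$.

A hypothesis consists of $d$ sum trees with levels $0,\dots,L-1$. The instances are the pairs $(k,l)$ of a tree and a level, together with one more instance $x_0$. Identify $2^{5L-1}\le q$ of the labels with $[2^{L-1}]\times\mathbb Z_Q$. At $(k,l)$, the relevant labels are the pairs $(i,a)$ such that $i\le2^l$ and the $i$-th node on level $l$ of tree $k$ has value $a$. At $x_0$, every hypothesis has the same single relevant label.

Any $d+1$ instances include $x_0$ or two instances from one tree. In the latter case, the labels of one of the two determine those of the other. Neither case admits a pseudo-cube. The $d$ roots vary freely, so the DS dimension is $d$.

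Let the trees be independent and uniform. Spread mass $\alpha=\min\{1,dLt/(6n)\}$ uniformly over the pairs $(k,l)$, and put the rest on $x_0$. For each $k$, with probability at least $3/4$, every level of tree $k$ occurs at most $t$ times in the sample. Condition on training instances with this property, and on the other trees and their data.

**A second-moment bound.** Let $P_0$ be the law that the data from tree $k$ would have if all labels were irrelevant. Let $\lambda_\omega$ be the likelihood ratio against $P_0$ when the tree is $\omega$. Put $\theta=2^L$, so that $(1+\chi^2)^t\le e^{2L/3}\le\theta$ by (4). Independence of the flips gives

$$\mathbb E_0[\lambda_\omega\lambda_{\omega'}]\le\theta^{\#\{u:\ \omega_u=\omega'_u\}}=\prod_u\big(1+(\theta-1)I[\omega_u=\omega'_u]\big),$$

where $u$ ranges over the nodes.

Let $\lambda_{v,a}$ be the average of $\lambda_\omega$ over the trees with $\omega_v=a$. The difference of two independent such trees is a uniform sum tree conditioned to vanish at $v$. By Lemma 3, it vanishes on a set $U\not\ni v$ with probability at most $Q\cdot Q^{-(|U|+2)/2}=Q^{-|U|/2}$. There are fewer than $2^L$ nodes, so expanding the product gives

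$$\mathbb E_0\lambda_{v,a}^2\le\theta\sum_{U\not\ni v}\theta^{|U|}Q^{-|U|/2}\le\theta(1+2^{-L})^{2^L}\le e\theta .$$

**No relevant label can be found.** Fix a level $l$ and any rule that names one label for the instance $(k,l)$. Let $s_{v,a}$ be the $P_0$-probability that it names the label of node $v$ and value $a$. Then $\sum s_{v,a}\le1$. By two applications of Cauchy–Schwarz, the named label is relevant with probability at most

$$\frac1Q\sum_{v,a}\sqrt{e\theta\,s_{v,a}}\le\frac{\sqrt{e\theta\,2^LQ}}Q=\sqrt e\,2^{-L}\le\frac1{64}.$$

An exact prediction names a relevant label, so the expected subset loss is at least $63/64$. The same is true of the one-error.

For average precision, let $r=2^l$ be the number of relevant labels. The first $8r$ positions of a ranking contain at most $r/8$ of them in expectation. The precision at every later position is at most $1/8$. The expected average precision is therefore at most $1/4$.

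Each of the three risks, averaged over the trees, is thus at least $\alpha\cdot\frac34\cdot\frac34\ge\alpha/2$. Finally, $dLt/(6n)=(\nu-1)dL^2/(36n)\ge(\nu-1)d\ln^2q/(576n)$. This proves (a).

**Part (b).** Let the instance be uniform on $[d]\times[Q]$. For $a\in[Q]^d$, let $h_a$ make label 1 relevant exactly at the instances $(k,a_k)$, and keep the other labels constant. The patterns on two instances with the same $k$ contain no pseudo-cube, and projections of pseudo-cubes are pseudo-cubes. Hence the DS dimension is $d$.

Take $a$ uniform, and suppose $n\le(\nu-1)dQ\ln Q/16$. Fix the coordinates of $a$ other than $a_k$, and compare with the law under which label 1 is never relevant in group $k$. By (4), the mutual information between $a_k$ and the data is at most

$$\frac n{dQ}\,\mathrm{KL}(W_+\|W_-)\le\frac{n\chi^2}{dQ}\le\frac14\ln Q .$$

Since $Q\ge16$, Fano's inequality shows that every estimate of $a_k$ is wrong with probability at least $1/2$. A predictor that is correct on all of group $k$ identifies $a_k$. Summing over the groups, the expected risk is at least $1/(2Q)>\varepsilon$. ∎

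## B Proof for Lemma 1

Equation (1) gives $\mathbb Ez_j=y_j$. Together with (2), it gives

$$\mathbb Ez_j^2=1+4\kappa_j^2\rho^j_{y_j}(1-\rho^j_{y_j})\le2\nu .$$

The two possible values of $z_j$ have moduli at least one, and the product of these moduli is $\nu_j$. Thus $|z_j|\le\nu$, and each factor in (3) lies in $[3/4,5/4]$.

For $u\sim p$, the $j$-th factor depends only on $u_1,\dots,u_j$ and has conditional mean one given $u_1,\dots,u_{j-1}$. Hence $\sum_up(u)F(u)=1$.

Put $\eta=1/(8\nu)$ and $A(u)=\sum_j\iota_j(u)e_j(u)$. Since $e_j\le2$, we have $A(u)<r+2\le3r$. Since $u_j\ne\operatorname{sgn}m_j(u)$ implies $e_j(u)\ge1$, we have $A(u)\ge r$ whenever $u\notin\Lambda_r(p)$. The inequality $\ln(1+s)\ge s-s^2$ for $|s|\le1/4$ gives

$$\mathbb E\ln F(u)\ge\sum_j\iota_j\big(\eta y_j(u_j-m_j)-2\nu\eta^2e_j^2\big)\ge\eta\sum_j\iota_j\Big(y_j(u_j-m_j)-\frac{e_j}2\Big).$$

For $u=y$, we have $y_j(y_j-m_j)=e_j$, so the right side equals $\eta A(y)/2$. For every $u$, it is at least $-3\eta A(u)/2$. Both bounds follow. ∎

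## C Proof for Lemma 2

By Lemma 1, the weights always sum to one. The logarithms of the multipliers applied to $g$ therefore sum to at most $\ln(1/\pi(g))$.

The law $p_i$ is determined before the coin and the noise of row $i$ are used. Write $\Delta=\#\{i:g_i\ne y_i\}$, and let $M'$ count the missed rows with $g_i=y_i$. Taking expectations and applying Lemma 1 at each row gives

$$\ln\frac1{\pi(g)}\ge\frac r{32\nu}\,(\mathbb EM'-9\Delta).$$

The claim follows from $M\le M'+\Delta$. ∎

## D Proof for Theorem 3

Put

$$N=n+1,\qquad \ell=\ln\frac{eN}d,\qquad T=\nu d(\ln^2q+\ell),\qquad \beta=\frac d{2N},$$

$$J=\lceil\log_2(q+1)\rceil,\qquad w=\Big\lceil\frac{\ln^2q+\ell}{\ln q}\Big\rceil .$$

We have $J\le3\ln q$. We may assume $N\ge d(J+1)$, since otherwise $T/N\ge1/3$ and the claim is trivial. Since $w\ge\ln q$ and $w\ge2\sqrt\ell\ge2$,

$$w^{b+2}\ge\nu\ell,\qquad \nu dw\ln q\le2T.\tag{5}$$

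We also use $(1-\beta)^N\ge e^{-d}$.

Fix $N$ clean rows and a hypothesis $h^*\in\mathcal H$, and let $k_0=\#\{i:h^*(x_i)\ne y_i\}$. The procedure below knows the instances, but neither $h^*$ nor the clean labels. Give the rows independent colors $G_i\in[b+5]$ with

$$\Pr(G_i=c\mid G_i\ge c)=\tfrac12\qquad(c\le b+4),$$

and put $P_c=\{i:G_i\ge c\}$. Phase $c$ reads noisy labels only from rows of color $c$. Conditionally on the earlier phases, the rows of $P_c$ keep their original independent noise, and each has color $c$ independently with probability $1/2$.

**Phase 1: halving the radius.** A *schedule* is a map $\sigma:[N]\to\{0,1,\dots,J,\infty\}$ that says at which stage each row is discarded. For every schedule we compute a labeling $g^\sigma$ as follows.

Put $r_s=2^{J-s}$ and $\Lambda_i^0=\mathcal Y$, so that $|\Lambda_i^0|\le q^{r_0}$. For $s=1,\dots,J$:

1. Let $I_s=\{i:\sigma(i)\ge s\}$. Let $V_s$ be the set of patterns of $\mathcal H$ on $I_s$ whose entries lie in the lists $\Lambda_i^{s-1}$.
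2. Run a pass of radius $r_s$ over $I_s$, starting from uniform weights on $V_s$. Open row $i$ exactly when $\sigma(i)=s$ and $G_i=1$. Call the recorded lists $\Lambda_i^s$.

If $\sigma(i)=\infty$, let $g_i^\sigma$ be the single element of $\Lambda_i^J$. Use a fixed default vector at the other rows, and at all rows if some $V_s$ is empty. By Theorem 1(a),

$$\ln|V_s|\le d\ell+2dr_s\ln q.\tag{6}$$

For the analysis, we define one schedule $\sigma_*$ while its computation runs. Set $\sigma_*(i)=0$ if $h^*(x_i)\ne y_i$. When stage $s$ reaches a row that has not been discarded, set $\sigma_*(i)=s$ if $y_i\notin\Lambda_i^s$. Rows that are never discarded receive $\infty$. This is well defined, because $\Lambda_i^s$ depends only on decisions made at earlier stages or earlier rows. By construction, the pattern of $h^*$ belongs to every $V_s$, and $g_i^{\sigma_*}=y_i$ whenever $\sigma_*(i)=\infty$.

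In this computation, the color and the noise of a row are used only after the decision to discard it, and only once. Conditionally on the computation up to that decision, they therefore have their original law. By Lemma 1, each row discarded at stage $s\ge1$ increases the logarithm of the weight of the pattern of $h^*$ by at least $r_s/(32\nu)$ in conditional expectation. The total increase during the stage is at most $\ln|V_s|$.

Let $k$ be the number of rows with $\sigma_*(i)<\infty$. From (6) and $\sum_{s=1}^J1/r_s\le2$, we get

$$\mathbb Ek\le k_0+\sum_{s=1}^J\frac{32\nu}{r_s}(d\ell+2dr_s\ln q)\le k_0+192\,T.\tag{7}$$

**Phase 2: a pass over the schedules.** Draw a random schedule with independent entries, each equal to $\infty$ with probability $1-\beta$ and otherwise uniform on $\{0,\dots,J\}$. Let $\pi$ be the law of the restriction of $g^\sigma$ to $P_2$. The restriction $g$ of $g^{\sigma_*}$ has at most $k$ errors, and

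$$\ln\frac1{\pi(g)}\le k\ln\frac{2(J+1)N}d+d\le2k\ell+d .$$

Run a pass of radius $w^{b+2}$ over $P_2$, starting from $\pi$ and opening the rows of color 2. Write $M_c$ for the number of rows missed in phase $c$. Both $\pi$ and $g$ are determined by phase 1 and the fixed clean rows, so Lemma 2 applies conditionally. With (5), it gives

$$\mathbb EM_2\le74\,\mathbb Ek+32d.\tag{8}$$

**Phases $c=3,\dots,b+4$: shortening the lists.** Put $r=w^{b+4-c}$. The previous phase supplies lists $\Lambda_i$ of size at most $q^{wr}$ for all $i\in P_c$. Draw $S\subset P_c$ by including each row independently with probability $\tau=1/(\nu\ell)$.

Given $S$, let $\pi$ be the law of the following random labeling of $P_c$.

1. Delete each row of $S$ independently with probability $\beta$, leaving a set $S'$.
2. Choose uniformly a pattern on $S'$ whose entries lie in the lists $\Lambda_i$.
3. Extend it to each other row by the predictor of Theorem 1(b).

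If step 2 has no pattern available, use a default labeling. Run a pass of radius $r$ over $P_c$, starting from $\pi$ and opening the rows of color $c$.

For the analysis, let

$$B=\{i\in P_c:\ y_i\ne h^*(x_i)\text{ or }y_i\notin\Lambda_i\},\qquad\text{so that}\quad |B|\le k_0+M_{c-1}.$$

Let $g$ be the labeling obtained from $S'=S\setminus B$ and the clean labels on $S'$. Theorem 1(a) gives

$$\ln\frac1{\pi(g)}\le\ell\,|S\cap B|+d+d\ell+dwr\ln q .$$

The first term has mean $|B|/\nu$ over the choice of $S$.

For $i\in P_c\setminus B$, let $\xi_i$ indicate that the predictor errs at row $i$ when it is given the clean labels on $S'\setminus\{i\}$. Theorem 1(b) gives $\sum_{i\in S'}\xi_i\le d$. Since $\xi_i$ is independent of the event $i\in S'$, we get $\tau\sum_{i\in P_c\setminus B}\mathbb E\xi_i\le d$. So $g$ has at most $|B|+\nu d\ell$ errors in expectation over $S$.

Apply Lemma 2 conditionally on $S$ and the earlier phases, and then average. With (5), we obtain

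$$\begin{aligned}\mathbb EM_c&\le10\big(\mathbb E|B|+\nu d\ell\big)+\frac{32\nu}r\Big(\frac{\mathbb E|B|}\nu+2d\ell+dwr\ln q\Big)\\&\le42\,(k_0+\mathbb EM_{c-1})+138\,T.\end{aligned}\tag{9}$$

Equations (7)–(9) give $\mathbb EM_{b+4}\le C_0^{\,b+1}(k_0+T)$ for an absolute constant $C_0$. The last pass has radius one, so each of its lists is a single prediction.

**The learner.** Given a test instance, insert it at a uniformly random position among the $n$ training examples. Give it color $b+5$, and color the other rows at random as above. Run the procedure and output the last prediction at the test row. No noisy label of color $b+5$ is ever read, so the procedure needs no label for the test instance.

The $N$ clean rows are independent draws from $\mathcal D$, and $\mathbb Ek_0=NR(h^*)$. Since $\Pr(G_i=b+5)=2^{-(b+4)}$,

$$\mathbb ER(\hat h)=\frac1N\sum_{i=1}^N\Pr\big(\text{the last pass misses row }i\mid G_i=b+5\big)\le2^{b+4}C_0^{\,b+1}\Big(R(h^*)+\frac TN\Big).$$

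The learner does not depend on $h^*$, so we may take the infimum over $h^*\in\mathcal H$. ∎

## E Proof for Corollary 1

The independent case is contained in the dependent case. It suffices to prove the lower bound for the former and the upper bound for the latter.

Theorem 2(b) gives $n^*=\Omega((\nu-1)d\ln(1/\varepsilon)/\varepsilon)$. For $q\ge q_0$, Theorem 2(a) gives $n^*=\Omega((\nu-1)d\ln^2q/\varepsilon)$. For $q<q_0$, the first bound already dominates this term up to a constant.

By Theorem 3, a sample of size $O\big(\frac{\nu d}\varepsilon(\ln^2q+\ln\frac\nu\varepsilon)\big)$ suffices, with a constant that depends only on $b$. For fixed $\nu$, take $b=\lceil\log_2\nu\rceil$. For $2\le\nu\le\ln q$, take $b=1$, and note that $\ln\nu\le\ln^2q$ and $\nu-1\ge\nu/2$. ∎

## F Proof for Theorem 4

**(a)** Let $W_+$ and $W_-$ be the two output laws of label $j$. By Cauchy–Schwarz,

$$\Big(\sum\sqrt{W_+W_-}\Big)^2\le\sum\frac{2W_+W_-}{W_++W_-}=1-\frac12\sum\frac{(W_+-W_-)^2}{W_++W_-}=1-\frac1{\nu_j}.$$

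So $\sum\sqrt{W_+W_-}\le\gamma:=e^{-1/(2\nu)}$.

Condition on the instances. Let $D_i(h)$ be the number of labels on which $h$ differs from the target $h^*$ at $x_i$. By Markov's inequality for the square root of the likelihood ratio, $h$ is at least as likely as $h^*$ with probability at most $\prod_i\gamma^{D_i(h)}$. Each map $h\mapsto h(x_i)$ is injective, so the AM–GM inequality gives

$$\sum_{h\ne h^*}\prod_{i=1}^n\gamma^{D_i(h)}\le\frac1n\sum_{i=1}^n\sum_{h\ne h^*}\gamma^{nD_i(h)}\le(1+\gamma^n)^q-1\le e^{\delta/2}-1\le\delta .$$

**(b)** A hypothesis is a tensor $\Theta\in(\mathbb F_2^m)^{\otimes k}$, and the instance $x$ is uniform on $[k]$. For $f\in[m]^{k-1}$, let $\Theta_{x,f}\in\mathbb F_2^m$ be the fiber obtained by fixing all indices except the $x$-th to $f$.

Identify $m^{k-1}2^m\le4^m\le q$ of the labels with the pairs $(f,a)$, where $a\in\mathbb F_2^m$. At instance $x$, the relevant labels are the pairs $(f,\Theta_{x,f})$. They determine $\Theta$, so the class is separated.

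To generate the noise for one example, draw $u$ uniformly from $\mathbb F_2^m$. Mark $(f,a)$ as relevant exactly when

$$\langle u,a\rangle=\langle u,\Theta_{x,f}\rangle .$$

Flip any unused labels by independent fair coins. Relevant labels are never flipped, and each irrelevant label is flipped with probability $1/2$. Thus (1) holds.

Take $\Theta$ uniform. With probability at least $1-k2^{-m}\ge3/4$, every instance occurs fewer than $m$ times. Condition on such training instances and on all the vectors $u$. For each $x$, choose $v_x\ne0$ orthogonal to every $u$ used at $x$, and put

$$\Delta=v_1\otimes\dots\otimes v_k\ne0 .$$

Every fiber of $\Delta$ in direction $x$ is a multiple of $v_x$. Hence $\Theta$ and $\Theta+\Delta$ produce the same data, although their label vectors differ at every instance. The conditional expected risk is therefore at least $1/2$, and the expected risk is at least $3/8$. ∎

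## G Proof for Theorem 5

Let $f\in\{-1,+1\}^q$, and let $\bar z$ be the average of the $z_j$. Up to terms that do not depend on $f$,

$$\tilde{\mathcal L}_h=-\frac{\phi(-1)-\phi(1)}2\,\langle f,z\rangle,\qquad \tilde{\mathcal L}_r=-\frac{q\,(\phi(0)-\phi(2))}4\,\langle f,z-\bar z\mathbf 1\rangle .$$

The second identity holds because $\phi(0)-\phi$ is odd, and hence linear on $\{-2,0,2\}$. Thus the two estimators maximize the empirical sums of these inner products.

Write $q=23N$. Divide the labels into three blocks $A_0,A_1,A_2$ of size $7N$ and a set of *tags* $[N]\times\{1,2\}$. The instance is uniform on $[N]$. The target $h^*$ always makes exactly $A_0$ relevant. For $v\in\{1,2\}^N$, the relevant labels of $h_v$ at $x$ are $A_0$, $A_{v_x}$ and all tags $(x',v_{x'})$. The tags identify the hypothesis, so the class consisting of $h^*$ and the $h_v$ is separated.

Given $y$, the noise draws a fair coin $c\in\{1,2\}$ and marks as relevant the block $A_c$ and the tags $[N]\times\{c\}$. This satisfies (1) for the target. The corrected label is $1$ on the $15N$ labels observed as relevant and $-3$ on the other $8N$. In particular, $\bar z<0$.

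Choose $v_x$ to be the coin of the first example at $x$, and choose it arbitrarily if $x$ does not occur. The expected number of examples whose coin differs from $v_x$ is at most $n^2/(4N)\le n/32$. By Markov's inequality, this number is at most $n/8$ with probability at least $3/4$.

The quantity $\langle h_v(x)-h^*(x),z\rangle$ is at least $14N-6N=8N$ when the coin equals $v_x$, and at least $-48N$ otherwise. On the event above, its sample average is at least $7N-6N>0$. Replacing $z$ by $z-\bar z\mathbf 1$ only increases it, because $h_v\ge h^*$ in every coordinate. Therefore $h^*$ minimizes neither empirical loss.

Every other hypothesis wrongly marks $8N$ labels as relevant at every instance, so its hamming loss is $8/23$. It also ties half of the pairs of a relevant and an irrelevant label. Ties count one half, as in [16], so its normalized ranking loss is $1/4$. ∎
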